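# What do Integer-Weight Graph Neural Networks compute? Insights from the Sandpile Group

Claude

*Autonomous unpublished manuscript*

## Abstract

Feedforward ReLU networks with integer weights compute every tropical rational map. We ask what remains of this fact for message passing on a prescribed graph, and find that the answer depends on the graph's sandpile group. On a connected regular graph, a GIN-type network with rational weights can compute the neighborhood maximum only if every prime dividing the number of spanning trees divides the denominator of some weight. This holds at every depth and width.

For every connected graph, we determine exactly which primes are needed to compute the maximum on bounded features. The same primes suffice for all tropical rational maps that respect color refinement. For almost all regular graphs of large degree, we describe the integer-weight class completely by a chip-firing condition on gradients. Finally, a GIN-type network with rational weights that reproduces one max aggregation on all connected cubic graphs with at most $n$ nodes needs $2^{\Omega(n)}$ bits. A constant number of bits suffices if messages may also depend on the receiver.

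## 1 Introduction

Integer weights are what make a ReLU network a tropical rational map, and every such map arises from a feedforward network (FNN) [2]. Pham and Garg [1] extended the correspondence to message passing neural networks (MPNNs), and used integer-weight MPNNs for their upper bounds on linear regions and their study of decision boundaries. To represent a given map, they are free to choose the input graph; their basic reduction uses a single node.

In applications the graph is given. An MPNN must then respect color refinement, also called the Weisfeiler–Leman (WL) test [3, 4]. This raises three questions: (a) do integer weights suffice for all tropical rational maps that respect WL, (b) if not, which denominators does a particular graph require, and (c) how costly are those denominators?

The answer to (a) is negative, already for the maximum over a node's neighbors. When messages depend only on the sender, computing this maximum by sum aggregation needs a denominator divisible by 5 on the Petersen graph, and by 71 on the heptagonal prism. Both graphs have degree three.

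These primes come from the *sandpile group*, which in tropical geometry is the Jacobian of the graph. Near a generic constant input, all gradients of a node's output are equivalent under chip-firing. The gradients of the maximum violate this condition unless the weights invert the order of the group. A second obstruction involves only primes up to the maximum degree. Our main theorem shows that there are no other obstructions. Figure 1 lists the results.

| Contributions | |
|---|---|
| **Obstructions at every depth and width** | |
| A chip-firing congruence for gradients | Proposition 1 |
| Blocking primes | Proposition 2 |
| **Characterizations** | |
| The necessary and sufficient weights for every connected graph | Theorem 3 |
| The integer-weight class on rigid regular graphs | Theorem 4 |
| **Complexity tradeoffs** | |
| An exponential gap in bits between two message types | Theorem 5 |

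Figure 1: **Summary of results.**

### 1.1 Related work

**Arithmetic of ReLU networks.** Restricting the weights to integers [5] or to $N$-ary fractions [6] gives depth lower bounds for the maximum. Cheng [7] studies integral multipliers of the maximum with two hidden layers. Those obstructions disappear at larger depth. Ours persist at every depth and depend on the graph.

**Expressivity and WL.** The WL upper bound is due to [3, 4]. A single sum of piecewise linear messages cannot encode real multisets injectively [8]. Sorting-based aggregation gives piecewise linear networks that match WL on real features [9]. Sum aggregation can approximate max aggregation on bounded features [10]. We study exact representation and the weights it requires.

**Message types.** Grohe and Rosenbluth [11] compare messages that depend only on the sender with *targeted* messages. They prove equal expressivity in a non-uniform setting and a separation in a uniform one. Our separation concerns exact computation, and appears on a single graph.

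**Tools.** For sandpile groups, see [12, 13]. Writing a function as a minimum of majorants follows the lattice proof of the Stone–Weierstrass theorem [17]. We also use a comparison of piecewise linear functions through their zero sets, as in [9]. The recursion for spanning trees in Appendix E is the continued-fraction construction used in [15].

## 2 Preliminaries

### 2.1 Message Passing Neural Networks

All graphs $G=(V,E)$ are simple and connected, with at least two nodes. We write $A$ for the adjacency matrix, $\Delta$ for the maximum degree, and $\tau(G)$ for the number of spanning trees.

Fix a finite family $\mathcal G$ of graphs and a feature dimension $d\ge1$. An input is a graph $G\in\mathcal G$ with features $x\in\Omega=[0,1]^{V\times d}$, whose channels are $x^1,\dots,x^d$. A **node map** $f$ assigns a real number $f_v(G,x)$ to each node of each input. Our running example is
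$$\mathrm{MAX}_v(G,x)=\max_{u\sim v}x^1_u .$$

Let $R$ be a ring with $\mathbb Z\subseteq R\subseteq\mathbb Q$. For instance, binary floating-point numbers lie in $\mathbb Z[1/2]$. Starting from $h_v=x_v$, a network applies finitely many layers of one of two types:
$$\textbf{plain: }\ h_v\leftarrow\psi\Big(h_v,\sum_{u\sim v}\phi(h_u)\Big),\qquad \textbf{targeted: }\ h_v\leftarrow\psi\Big(h_v,\sum_{u\sim v}\phi(h_v,h_u)\Big).$$
Here $\phi,\psi$ are ReLU FNNs with weights in $R$ and arbitrary real biases, and they may differ between layers. GIN [3] is plain. The general sum-aggregation model of [1], without edge features, is targeted.

Let $\mathcal F_R$ and $\mathcal F_R^{\rm tar}$ be the node maps computed by the two types. Equivalently, $\mathcal F_R$ is generated from the real constants and the channels by $R$-linear combinations, $f\mapsto f_+=\max(f,0)$, and $f\mapsto Af$. The targeted class is also closed under these operations.

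Let $\mathcal W_R$ consist of the node maps that are continuous and piecewise linear in $x$ with slopes in $R$, and that are **WL-invariant**. The latter means that $f_v(G,x)=f_w(H,y)$ whenever color refinement, started from the features, never distinguishes $v$ from $w$. Thus $\mathcal W_{\mathbb Z}$ is the class of WL-invariant tropical rational maps. Induction over layers gives
$$\mathcal F_R\subseteq\mathcal F_R^{\rm tar}\subseteq\mathcal W_R .$$

### 2.2 Equitable partitions and the sandpile group

A partition of $V$ is **equitable** if, for all classes $C,D$, each node of $C$ has the same number $b_{CD}$ of neighbors in $D$. Every partition has a coarsest equitable refinement. Let $\pi_G$ be that of $\{V\}$; every equitable partition refines it.

For $\xi\in\mathbb Q^V$ put $\deg\xi=\sum_v\xi_v$. Let $\mathrm{Div}^0$ be the group of integer vectors of degree zero, and let $\mathrm{Prin}$ be its subgroup generated by
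$$\sum_{u\in D,\ u\sim v}(e_u-e_v),\qquad v\in V,\ D\in\pi_G .$$
This vector is the move in which $v$ sends one chip to each of its neighbors in $D$. Define
$$J(G)=\mathrm{Div}^0/\mathrm{Prin}.$$
If $G$ is regular, then $\pi_G=\{V\}$ and $J(G)$ is the sandpile group, whose order is $\tau(G)$ [12]. In general $J(G)$ is a quotient of the sandpile group. A subscript $R$ denotes the $R$-span. We have $\mathrm{Prin}_R=\mathrm{Div}^0_R$ exactly when $|J(G)|$ is a unit of $R$.

**Definition 1.** A prime $p$ is **blocking** for $G$ if some equitable partition has a union of classes $\emptyset\ne S\ne V$ such that $p\mid b_{CD}$ whenever $C\subseteq S$ and $D\not\subseteq S$.

Some edge leaves $S$, so blocking primes are at most $\Delta$.

## 3 Arithmetic obstructions for MPNNs

In this section $d=1$; any further channels can be frozen. The *diagonal* is the line of constant inputs $t\mathbf 1$.

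**Proposition 1.** *[Chip-firing congruence] Let $f\in\mathcal F_R$. Suppose $f_v(G,\cdot)$ is affine with gradient $\xi$ on a full-dimensional polytope in $\Omega$ that contains a nondegenerate segment of the diagonal. Then*
$$\xi-(\deg\xi)\,e_v\in\mathrm{Prin}_R. \tag{1}$$
*Consequently, if $N$ is an integer and $N\cdot\mathrm{MAX}\in\mathcal F_R$, then $N\cdot\mathrm{Div}^0_R\subseteq\mathrm{Prin}_R$.*

Read $\xi$ as a configuration of chips. Condition (1) says that all chips can be moved to $v$. Aggregation preserves this property. So does a ReLU, because at a generic diagonal point it can switch only along a linear form of degree zero.

**Proposition 2.** *[Blocking primes] If $\mathrm{MAX}\in\mathcal F_R^{\rm tar}$, then every blocking prime of every $G\in\mathcal G$ is a unit of $R$.*

The reason is that, on inputs constant on the classes, messages enter $S$ only in batches whose sizes are multiples of $p$.

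## 4 The weights that a graph requires

**Theorem 3.** *[Necessary and sufficient weights] The following are equivalent.*

1. $\mathcal F_R=\mathcal W_R$.
2. $\mathrm{MAX}\in\mathcal F_R$.
3. *For every $G\in\mathcal G$, the order $|J(G)|$ and all blocking primes of $G$ are units of $R$.*

*The same equivalence holds for $\mathcal F_R^{\rm tar}$, with the condition on $|J(G)|$ removed.*

The main work is the implication $3\Rightarrow1$. Features may nearly coincide at several nested scales, and we treat one scale at a time. At each scale, the nodes hold slightly different copies of a common value, and they can compute the Laplacian of the discrepancy. Invertibility of $|J(G)|$ lets them cancel the discrepancy using weights in $R$. This produces the target map locally. A penalty term turns each local formula into a global majorant, and the target is the minimum of finitely many of these.

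**Corollary 1.** *Table 1 lists exactly the primes that must be invertible for the graphs shown.*

| Graph | Plain | Targeted |
|---|---|---|
| $\pi_G$ consists of singletons | none | none |
| Path on an even number of nodes | none | none |
| Path on an odd number of nodes | $2$ | $2$ |
| Cycle $C_n$ | $p\mid 2n$ | $2$ |
| Clique $K_n$, $n\ge3$ | $p\le n$ | $p\le n-1$ |
| Petersen graph | $2,3,5$ | $2,3$ |

Table 1: Primes needed for $\mathrm{MAX}$, or equivalently for all of $\mathcal W_R$.

For example, plain networks with weights in $\mathbb Z[1/2]$ compute $\mathrm{MAX}$ on $C_n$ exactly when $n$ is a power of two. The heptagonal prism has $7\cdot71^2$ spanning trees, which explains the prime in the introduction.

**Remark 1.** *Pham and Garg ask whether the Laplacian spectrum affects the number of linear regions. Theorem 3 shows that it affects which functions are representable. For regular $G$, plain networks need a prime $p>\Delta$ exactly when $p$ divides $\tau(G)=\frac1{|V|}\prod\mu$, where $\mu$ ranges over the nonzero Laplacian eigenvalues.*

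## 5 Integer weights on regular graphs

Call a regular graph **rigid** if its only equitable partitions are $\{V\}$ and the partition into singletons. Isaev et al. [14, Theorem 1] show that there is a constant $\Delta_0$ such that, for $\Delta_0\le\Delta\le n/2$, a uniformly random $\Delta$-regular graph on $n$ nodes is rigid with probability tending to one. On rigid graphs, Proposition 1 has a converse.

**Theorem 4.** *[The integer-weight class] Let $d=1$ and $\mathcal G=\{G\}$, with $G$ regular and rigid. Then $\mathcal F_{\mathbb Z}^{\rm tar}=\mathcal W_{\mathbb Z}$. The class $\mathcal F_{\mathbb Z}$ consists exactly of those $f\in\mathcal W_{\mathbb Z}$ that satisfy (1), with $R=\mathbb Z$, for every node and polytope as in Proposition 1.*

In particular, $N\cdot\mathrm{MAX}\in\mathcal F_{\mathbb Z}$ on such a graph exactly when $N$ is a multiple of the exponent of the sandpile group.

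## 6 Complexity tradeoffs

A network that serves many graphs must supply the primes of all of them. Let $\mathcal G_n$ be the family of connected cubic graphs with at most $n$ nodes.

**Theorem 5.** *[Exponential gap between message types]*

1. *Some plain network with rational weights computes $\mathrm{MAX}$ on $\mathcal G_n$, using only primes up to $2^{3n/2}$ in its denominators.*
2. *There is $c>0$ such that, in every plain network with rational weights computing $\mathrm{MAX}$ on $\mathcal G_n$, each prime $p\le2^{cn}$ divides some denominator. The denominators therefore have $2^{\Omega(n)}$ bits in total.*
3. *One targeted network with three layers and weights in $\mathbb Z[1/6]$ computes $\mathrm{MAX}$ on all cubic graphs.*

**Remark 2.** *Clearing denominators turns a rational network into an integer network with a rescaled output. This is harmless when counting linear regions, as in [1], but it does not avoid the lower bound. If $N\ge1$ and $N\cdot\mathrm{MAX}\in\mathcal F_{\mathbb Z}$ on $\mathcal G_n$, the same proof shows that every prime $p\le2^{cn}$ divides $N$. Hence $N$ has $2^{\Omega(n)}$ bits.*

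## Conclusion, Broader Impact, and Limitations

On a prescribed graph, the correspondence between integer weights and tropical rational maps is limited by color refinement and by a finite set of primes, which we have identified. Targeted messages remove exactly the condition coming from the sandpile group.

The work is theoretical and concerns exact arithmetic; it does not obstruct approximation. The sufficiency proofs use connected graphs and bounded features, and give no bound on network size. The bit lower bound concerns rational weights written in binary. A full description of $\mathcal F_{\mathbb Z}$ on an arbitrary graph remains open.

# Technical Appendix

## A Arithmetic obstructions

*Proof of Proposition 1.* Let $P$ be the polytope, and list the finitely many node maps $g$ used to generate $f$. Choose $t\in(0,1)$ with $t\mathbf 1\in P$ such that every function $s\mapsto g_u(s\mathbf 1)$ is affine near $t$. Call its slope $\lambda_u(g)\in R$. By WL-invariance, $\lambda(g)$ is constant on the classes of $\pi_G$.

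Choose an interior point $x$ of $P$ at which every $g_u$ is locally affine. Take it so close to $t\mathbf 1$ that each nonzero value $g_u(t\mathbf 1)$ keeps its sign. We prove by induction that
$$\nabla g_u(x)\equiv\lambda_u(g)\,e_u \pmod{\mathrm{Prin}_R}\qquad\text{for all }u.$$
This holds for constants and for the input channel, and is preserved by $R$-linear combinations.

Consider $g_+$. If $g_u(t\mathbf 1)>0$, both sides are unchanged. If $g_u(t\mathbf 1)<0$, both become zero. If $g_u(t\mathbf 1)=0$, then $\lambda_u(g)=\lambda_u(g_+)=0$, because $g_u$ and its positive part are both affine along the diagonal near $t$. The new gradient is $\nabla g_u(x)$ or $0$, and both lie in $\mathrm{Prin}_R$.

For $Ag$, the induction hypothesis gives
$$\nabla(Ag)_u(x)-\lambda_u(Ag)e_u\equiv\sum_{w\sim u}\lambda_w(g)(e_w-e_u).$$
The right side lies in $\mathrm{Prin}_R$, since $\lambda(g)$ is constant on the classes of $\pi_G$.

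Thus $\xi\equiv\lambda_v(f)e_v$. Taking degrees gives $\lambda_v(f)=\deg\xi$, which proves (1).

For the consequence, let $u\sim v$. The inputs at which $u$ attains the maximum among the neighbors of $v$ form a full-dimensional polytope containing all constant inputs. On it, $N\cdot\mathrm{MAX}_v$ has gradient $Ne_u$. Hence $N(e_u-e_v)\in\mathrm{Prin}_R$. The vectors $e_u-e_v$ generate $\mathrm{Div}^0$ by connectivity. ∎

*Proof of Proposition 2.* Take $p$, $S$ and a partition as in Definition 1. Restrict to inputs $\sum_Cs_C\mathbf 1_C$, on which all states are constant on classes. Choose adjacent classes $C_0\subseteq S$ and $D_0\not\subseteq S$. Choose an interior point $s$ at which $s_{D_0}$ is strictly largest and every neuron, on nodes and on edges, is locally affine in $s$. Let $\partial$ be the derivative in $s_{D_0}$ there. Every neuron has derivative in $R$.

We claim that every state at a node of $S$ has derivative in $pR$. This holds initially. An FNN preserves the property, because the derivative of a ReLU is zero or that of its argument. So messages between nodes of $S$ have the property. The messages to a node of $S$ from a class $D\not\subseteq S$ are all equal, and their number is divisible by $p$. Their sum therefore has the property too, which proves the claim.

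For $v\in C_0$ we obtain $1=\partial\,\mathrm{MAX}_v\in pR$. ∎

## B Local representation

In Appendices B and C, $\mathcal F$ is either $\mathcal F_R$ or $\mathcal F_R^{\rm tar}$. Lemma 1 and Proposition 6 assume the corresponding version of condition 3 in Theorem 3.

**Lemma 1.** *For classes $C,D$ of an equitable partition, the products $b_{C_0C_1}\cdots b_{C_{k-1}C_k}$ with $k\ge0$, $C_0=C$ and $C_k=D$ generate the unit ideal of $R$.*

*Proof.* By connectivity some product is nonzero. Let a prime $p$ divide all the products. Let $S$ be the union of the classes reachable from $C$ by steps whose coefficient is not divisible by $p$. Then $S$ contains $C$ but not $D$, and it shows that $p$ is blocking. Hence the greatest common divisor of the products is a unit. ∎

**Germs and scales.** Fix $G$. Call an ultrafilter $\mathcal U$ on $\Omega$ *generic* if none of its members lies in a hyperplane. Order the affine functions by declaring $a>0$ when $\{x:a(x)>0\}\in\mathcal U$. For generic $\mathcal U$ this order is total.

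Let $M$ be the $R$-module of affine functions with slopes in $R$ and real constant term. For $f\in\mathcal W_R$, each $f_v$ agrees on a member of $\mathcal U$ with a unique element of $M$, its *germ*. Taking germs commutes with all network operations. Let $\mathcal L\subseteq M^V$ be the set of germs of elements of $\mathcal F$.

Two positive elements of $M$ have the same *scale* if each is at most an integer multiple of the other. Elements of distinct scales are linearly independent over $\mathbb R$, so there are finitely many scales. Number them $0,1,\dots$ from largest to smallest. Let $M_j$ consist of zero and the elements whose absolute value has scale number at least $j$. This gives a finite chain of $R$-modules
$$M=M_0\supsetneq M_1\supsetneq\dots\supsetneq0.$$
Since $\Omega$ is bounded, the constant $1$ has scale $0$. The order, and hence all network operations, descend to $M/M_{j+1}$. The ordered group $M_j/M_{j+1}$ is Archimedean, so it embeds in $\mathbb R$ by Hölder's theorem. The embedding is $R$-linear because $R\subseteq\mathbb Q$.

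Let $\pi_j$ be the coarsest equitable partition on whose classes every channel $x^k\in M^V$ is constant modulo $M_{j+1}$. Then $\pi_{j+1}$ refines $\pi_j$. For a module $Q$ and a partition $\sigma$, write $Q^\sigma$ for the $Q$-valued vectors that are constant on the classes of $\sigma$.

We use a finite-weight version of the selection gadget of [1]. Suppose $g,h\in\mathcal L$, where $h\ge0$ has support $S$, and $|g_v|\le Nh_v$ on $S$ for a positive integer $N$. Then
$$\mathbf 1_S\,g=\max\big(-Nh,\min(g,Nh)\big)\in\mathcal L. \tag{2}$$

**Proposition 6.** *For every $j$, $\kappa\in M_j$ and $C\in\pi_j$, we have $\kappa\mathbf 1_C\in\mathcal L$.*

*Proof.* We show by induction on $r$ that the statement holds modulo $M_{r+1}$ for all $j\le r$. The last value of $r$ gives the proposition. In step $r$ we pass to the quotient by $M_{r+1}$ without changing notation, and regard $M_r$ as a submodule of $\mathbb R$.

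First we note that
$$j<r,\quad C\in\pi_j,\quad g\in\mathcal L\cap M_j^V\quad\Longrightarrow\quad \mathbf 1_Cg\in\mathcal L. \tag{3}$$
Indeed, take $\kappa>0$ of scale $j$. By induction there are $h^D\in\mathcal L$ with $h^D\equiv\kappa\mathbf 1_D$ modulo $M_r$, for $D\in\pi_j$. The vector $(h^C-\sum_{D\ne C}h^D)_+$ has support $C$ and scale $j$ there, so (2) applies.

**Step 1.** *The module $\mathcal K=\mathcal L\cap M_r^V$ equals $Q^\sigma$ for an $R$-submodule $Q\subseteq M_r$ and an equitable partition $\sigma$. If $r\ge1$, we may take $\sigma$ to refine $\pi_{r-1}$.*

If $\mathcal K=0$, then $r\ge1$, and we take $Q=0$ and $\sigma=\pi_{r-1}$. Otherwise, applying $(I+A)^{|V|}$ to the absolute value of a nonzero element gives an everywhere positive $h\in\mathcal K$. Put $u,v$ in the same class of $\sigma$ if $g_u/h_u=g_v/h_v$ for all $g\in\mathcal K$.

For distinct classes $C,D$, choose $g\in\mathcal K$ with $g/h$ larger on $C$ than on $D$. An integer combination $g^D$ of $g$ and $h$ is positive on $C$ and negative on $D$. The minimum of $h$ and all the $(g^D)_+$ has support $C$. By (2), $\mathcal K$ is closed under multiplication by $\mathbf 1_C$. Its real span $\mathcal K_{\mathbb R}$ therefore has basis $\{\mathbf 1_Ch:C\in\sigma\}$.

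We claim that $\mathbf 1\in\mathcal K_{\mathbb R}$. For $r=0$, this holds because $\mathcal L$ contains the constants. For $r\ge1$, applying (3) to $h$ shows that $\sigma$ refines $\pi_{r-1}$. So node degrees are constant on the classes of $\sigma$. Hence $\mathcal K_{\mathbb R}$ is invariant under division by degrees as well as under $A$, and thus under the lazy random walk matrix. Powers of that matrix applied to $h$ converge to a positive constant vector, proving the claim.

It follows that $\mathcal K_{\mathbb R}=\mathbb R^\sigma$. Invariance under $A$ means that $\sigma$ is equitable. Write $\mathcal K=\bigoplus_CQ_C\mathbf 1_C$. Applying $A$ gives $b_{CD}Q_D\subseteq Q_C$. By Lemma 1, all the $Q_C$ coincide.

**Step 2.** *Let $r\ge1$. If all entries of $g\in\mathcal L$ are congruent modulo $M_r$, then $g_w\mathbf 1\in\mathcal L$ for every node $w$.*

Put $z=g-g_w\mathbf 1\in M_r^V$. It suffices to show that $z\in Q^\sigma$. For $D\in\pi_G$ define
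$$(L_Dg)_v=\sum_{u\in D,\ u\sim v}(g_u-g_v),\qquad\text{so that}\qquad L_Dg=A(\mathbf 1_Dg)-\sum_{C\in\pi_G}b_{CD}\mathbf 1_Cg .$$
By (3) with $j=0$, we have $L_Dg\in\mathcal L$. Since $L_Dg=L_Dz$ has entries in $M_r$, we get $L_Dz\in Q^\sigma$.

The operator $L=\sum_DL_D$ is minus the Laplacian. It is symmetric and preserves $\mathbb R^\sigma$, and its kernel $\mathbb R\mathbf 1$ lies in $\mathbb R^\sigma$. Thus $Lz\in\mathbb R^\sigma$ implies $z\in\mathbb R^\sigma$. Since $z_w=0$, it remains to show that differences of entries of $z$ lie in $Q$.

*Plain case.* The $R$-linear map $\xi\mapsto\sum_u\xi_uz_u$ sends the generators of $\mathrm{Prin}$ to entries of the vectors $L_Dz$, hence into $Q$. By hypothesis $\mathrm{Prin}_R=\mathrm{Div}^0_R$, so it sends each $e_u-e_v$ into $Q$.

*Targeted case.* If $Q=0$, then $Lz=0$, so $z=0$. Otherwise choose $q\in Q$ exceeding all $|z_u-z_v|$. For $D\in\sigma$ put $h=q\mathbf 1_D\in\mathcal L$, and let $u$ send to $v$ the message $\max(-h_u,\min(g_u-g_v,h_u))$. At $v\in C$ these messages sum to $b_{CD}(z_D-z_C)$. The resulting vector lies in $\mathcal K$, so $b_{CD}(z_D-z_C)\in Q$ for all $C,D$. By telescoping, every product in Lemma 1 multiplies $z_D-z_C$ into $Q$. Hence $z_D-z_C\in Q$.

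**Step 3.** Let $M'=\{\kappa\in M:\kappa\mathbf 1\in\mathcal L\}$. This $R$-module contains the real constants and satisfies $M'\cap M_r=Q$. Also $M'+M_r=M$. This is trivial for $r=0$, and for $r\ge1$ it follows from the induction hypothesis with $j=0$ and Step 2.

Fix a channel $x^k$. For $j=0,\dots,r-1$ in turn, subtract from it a vector $y^j\in(M'\cap M_j)^{\pi_j}$ so that the remainder has entries in $M_{j+1}$. This is possible because the previous remainder has entries in $M_j$ and is constant on the classes of $\pi_j$ modulo $M_{j+1}$, while $M'+M_r=M$.

Each $y^j$ lies in $\mathcal L$ by (3). The last remainder therefore lies in $\mathcal K=Q^\sigma$. So $x^k$ has entries in $M'$ and is constant on the classes of $\sigma$.

The constants and the entries of the channels generate $M$. Hence $M'=M$ and $Q=M_r$. Moreover $\sigma$ refines $\pi_r$, which gives the statement for $j=r$. For $j<r$ it follows from $M'=M$ and (3). ∎

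## C From local to global representation

A *majorant* of $f$ is a map $g\in\mathcal F$ with $g\ge f$ at every node of every input.

**Lemma 2.** *Let $f\in\mathcal W_R$. Suppose that for every $G$, node $w$ and generic $\mathcal U$, some majorant $g$ has the same germ as $f$ at $w$. Then $f\in\mathcal F$.*

*Proof.* Fix $G,w$, and consider the closed sets $\{x:g_w=f_w\}$ for majorants $g$. Suppose no finitely many cover $\Omega$. A nonempty relatively open subset of $\Omega$ is not covered by finitely many hyperplanes. So the complements of these closed sets and of all hyperplanes have the finite intersection property. An ultrafilter containing them is generic and contradicts the hypothesis.

There are finitely many pairs $(G,w)$. Hence $f$ is the minimum of finitely many majorants. ∎

*Proof of Theorem 3.* The implication $1\Rightarrow2$ is immediate, and $2\Rightarrow3$ follows from Propositions 1 and 2. Assume 3. Fix $f\in\mathcal W_R$ and $G,w,\mathcal U$, and let $\ell$ be the germ of $f_w$. We construct the majorant required by Lemma 2.

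**Coordinates.** Cut $\Omega$ by the hyperplanes on which two distinct affine pieces of $f_w$ agree, and by the hyperplanes $x^k_u=x^k_v$. All have rational normals. Some full-dimensional closed cell $P$ belongs to $\mathcal U$, and $f_w=\ell$ on $P$.

Let $\zeta_0\in P$ be the limit of $\mathcal U$. By Carathéodory's theorem, the tangent cone of $P$ at $\zeta_0$ is a finite union of cones spanned by linearly independent rational vectors. One of these, translated to $\zeta_0$, contains a member of $\mathcal U$, and it is full-dimensional by genericity. With its generators $\zeta_1,\dots,\zeta_m$, write
$$x=\zeta_0+\sum_{i=1}^mt_i\zeta_i .$$
Divide the generators by a suitable large integer. Then the affine functions $t_i$ have integer slopes, and $\zeta_0+\sum s_i\zeta_i\in P$ for all $s\in[0,1]^m$. Put $t_0=1$ and reorder so that $t_0\ge t_1\ge\dots\ge t_m>0$ in $M$.

Let $\rho_i$ be the coarsest equitable partition on whose classes $\zeta_0,\dots,\zeta_i$ are constant. We claim that if $t_i$ has scale $j$, then $\pi_j$ refines $\rho_i$.

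Let $u,v$ share a class of $\pi_j$, fix a channel $k$, and put $c_l=\zeta_l(u,k)-\zeta_l(v,k)$. Then
$$\sum_{l=0}^m c_lt_l=x^k_u-x^k_v\in M_{j+1}.$$
Elements of $M_1$ vanish at $\zeta_0$, so $c_0=0$. Since $x^k_u-x^k_v$ does not change sign on $P$, the remaining $c_l$ are all nonnegative or all nonpositive. The sum thus has no cancellation, which forces $c_l=0$ for $l\le i$. This proves the claim.

By Proposition 6, there are $\iota_{i,C}\in\mathcal F$ with germ $t_i\mathbf 1_C$, for $0\le i\le m$ and $C\in\rho_i$. There is also $a\in\mathcal F$ with germ $\ell\mathbf 1$. Put $T_i=\sum_C\iota_{i,C}$. Write $\ell=\lambda_0+\sum_{i\ge1}\lambda_it_i$, where $\lambda_1,\dots,\lambda_m$ are rational.

**A certificate.** The germs satisfy the following relations at every node:

- (R1) $1=T_0\ge T_1\ge\dots\ge T_m$, and all $\iota_{i,C}\ge0$.
- (R2) $\min(\iota_{i,C},\iota_{l,D})=0$ whenever $C\cap D=\emptyset$.
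- (R3) $A\iota_{i,D}=\sum_{C\in\rho_i}b_{CD}\,\iota_{i,C}$.
- (R4) $x^k=\sum_{C\in\rho_0}\min(\iota_{0,C},\zeta_0(C,k))+\sum_{i\ge1}\sum_{C\in\rho_i}\zeta_i(C,k)\,\iota_{i,C}$.
- (R5) $a=\lambda_0+\sum_{i\ge1}\lambda_iT_i$.

At $w$ they also satisfy:

- (R6) $\iota_{i,C}=0$ whenever $w\notin C$.

Now take any input $(H,y)$ on which (R1)–(R5) hold at all nodes and (R6) holds at a node $w'$. We show that $a_{w'}(H,y)=f_{w'}(H,y)$.

At a node $u$ of $H$, exactly one $\iota_{0,C}$ is nonzero, and it equals $1$. Summing (R3) over $D$ with $i=0$ shows that $u$ has the same degree as the nodes of $C$. By (R2), $\iota_{i,C'}$ can be nonzero at $u$ only if $C'\subseteq C$. Summing (R3) for general $i$ now shows that $T_i$ at $u$ is the average of $T_i$ over the neighbors of $u$. Since $H$ is connected, $T_i$ is a constant $s_i\in[0,1]$.

Let $\nu$ be the last index with $s_\nu>0$. The supports $\widehat C$ of the maps $\iota_{\nu,C}$ partition the nodes of $H$. By (R3), each node of $\widehat C$ has $b_{CD}$ neighbors in $\widehat D$. For $i\le\nu$, the value of $\iota_{i,D}$ on $\widehat C$ is $s_i$ if $D\supseteq C$, and zero otherwise. For $i>\nu$ it is zero.

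By (R4), the value of $y$ on $\widehat C$ therefore equals the value on $C$ of
$$x^*=\zeta_0+\sum_{i=1}^{\nu}s_i\zeta_i\in P.$$
By (R6), $w'$ and $w$ lie in corresponding classes. Induction over rounds shows that color refinement never distinguishes corresponding classes. So, using (R5),
$$f_{w'}(H,y)=f_w(G,x^*)=\ell(x^*)=a_{w'}(H,y).$$

**The penalty.** Each relation can be written as $e=0$ with $0\le e\in\mathcal F$, by clearing denominators and taking an absolute value or a positive part. Let $E_1$ be the sum of these maps for (R1)–(R5), and $E_2$ the sum for (R6). With $n$ the largest number of nodes in $\mathcal G$, put
$$E=(I+A)^nE_1+E_2\in\mathcal F.$$
The germ of $E$ at $w$ is zero. Wherever $E$ vanishes, the certificate gives $a=f$.

For each graph and node, subdivide the cube into polytopes on which $E$ and $f-a$ are affine. A large integer $N$ gives $f-a\le NE$ at all of their finitely many vertices, and hence everywhere. Thus $a+NE$ is the required majorant. ∎

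*Proof of Corollary 1.* The partition into singletons contributes no blocking prime. If it equals $\pi_G$, then $\mathrm{Prin}$ contains $e_u-e_v$ for every edge, so $J(G)=0$.

A path has $\tau=1$, and $\pi_G$ is its mirror partition. A proper equitable refinement contains a noncentral singleton, and distances from that node separate all mirror pairs. In the mirror partition, all nonzero coefficients between distinct classes are $1$, except for the coefficient $2$ leaving a central node.

A cycle has $\tau=n$, and the distance partition from a node shows that $2$ is blocking. A clique has $\tau=n^{n-2}$. All its partitions are equitable, and taking the complement of $S$ to be one class of size $p<n$ shows that $p$ is blocking.

The Petersen graph has $\tau=2000$. An independent set of size four and its complement form an equitable partition with off-diagonal coefficients $3$ and $2$.

In all cases, no prime above $\Delta$ is blocking. ∎

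## D Integer weights on regular graphs

*Proof of Theorem 4.* A rigid graph has no blocking primes, so Theorem 3 gives the targeted statement. Proposition 1 gives the necessity of (1).

Conversely, let $f\in\mathcal W_{\mathbb Z}$ satisfy (1). By positive homogeneity of the ReLU, every element of $\mathcal F_{\mathbb Q}$ has a positive integer multiple in $\mathcal F_{\mathbb Z}$. Theorem 3 thus gives $Nf\in\mathcal F_{\mathbb Z}$ for some $N\ge1$. For any $g\in\mathcal F_{\mathbb Z}$, the map $g+|Nf-Ng|$ is a majorant that agrees with $f$ wherever $g$ does.

Fix $w$ and $\mathcal U$. Let $\mathcal L$ be the set of germs of $\mathcal F_{\mathbb Z}$, and $\mathcal L_w$ the set of their entries at $w$. By Lemma 2, it suffices to show that the germ $\ell$ of $f_w$ lies in $\mathcal L_w$.

Define $M_j$ and $\pi_j$ using $R=\mathbb Q$. The last $\pi_j$ consists of singletons, because the coordinate functions are distinct. Let $j$ be the first index with this property. By rigidity, all differences $x_u-x_v$ lie in $M_j$.

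Apply Proposition 6 over $\mathbb Q$ and clear denominators. For each $v$, this gives a nonnegative element of $\mathcal L$ with support $\{v\}$ and scale $j$. Alternating (2) with $A$ along a path from $u$ to $w$, we obtain
$$g\in\mathcal L\cap M_j^V\quad\Longrightarrow\quad g_u\in\mathcal L_w\ \text{ for every }u. \tag{4}$$

Suppose first that $x_w-c\in M_j$ for some real $c$. Applying (4) to $x-c\mathbf 1$ shows that $\mathcal L_w$ contains every affine function with integer slopes, including $\ell$.

Otherwise $j\ge1$, the limit of $\mathcal U$ is a diagonal point $c\mathbf 1$, and $\theta=x_w-c\notin M_j$. Applying (4) to $Ax-\Delta x$ shows that $\mathcal L_w$ contains every affine function with gradient in $\mathbb Ze_w+\mathrm{Prin}$.

Take a full-dimensional polytope $P\in\mathcal U$ with rational normals on which $f_w=\ell$. Let $\alpha\ge0$ be a defining inequality of $P$ that is tight at $c\mathbf 1$. Then $\alpha\ge0$ in $M$, and
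$$\alpha\equiv(\deg\nabla\alpha)\,\theta\pmod{M_j}.$$
Hence $(\deg\nabla\alpha)\operatorname{sign}\theta\ge0$. It follows that $P$ contains $(c+\varepsilon\operatorname{sign}\theta)\mathbf 1$ for all small $\varepsilon\ge0$. By (1), $\nabla\ell\in\mathbb Ze_w+\mathrm{Prin}$, so $\ell\in\mathcal L_w$. ∎

## E Complexity tradeoffs

We use the following consequence of Selberg's theorem [16, Section 4.4]. For each finite generating set $\Sigma$ of $SL_2(\mathbb Z)$ there is $\gamma>0$ with this property: for every prime $p$ and every $B\subseteq SL_2(\mathbb F_p)$ containing at most half the group, some $g\in\Sigma$ satisfies $|gB\setminus B|\ge\gamma|B|$. Inverses are not needed, since $|g^{-1}B\setminus B|=|gB\setminus B|$.

**Lemma 3.** *For every prime $p$, some connected simple cubic graph $G$ with $O(\log p)$ nodes has $p\mid\tau(G)$.*

*Proof.* For a graph with two terminals, record the column vector $(\tau,\tau')$, where $\tau'$ counts the two-component spanning forests that separate the terminals. Attaching a leaf to a terminal and making that leaf the terminal multiplies the vector by $X$. Joining the terminals by an edge multiplies it by $Z$. Here
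$$X=\begin{pmatrix}1&0\\1&1\end{pmatrix},\qquad Z=\begin{pmatrix}1&1\\0&1\end{pmatrix}.$$

Start with a single edge, whose vector is $(1,1)$. We allow two operations: extend one terminal, or extend both and join the new terminals. Their matrices are $X$ and $Y=ZX^2$, which generate $SL_2(\mathbb Z)$. Both operations keep the graph simple, with degrees at most three and terminal degrees at most two.

Let $B_k\subseteq SL_2(\mathbb F_p)$ consist of the products of at most $k$ factors from $\{X,Y\}$. By expansion, $B_k$ contains more than half the group for some $k=O(\log p)$. Then $B_kB_k$ is the whole group, and in particular contains $Z^{-1}$, which sends $(1,1)$ to $(0,1)$. So $O(\log p)$ operations produce a graph with $p\mid\tau$.

To make it cubic, fill each missing unit of degree with a bridge to the degree-two node of a new copy of $K_4$ with one edge subdivided. Spanning tree counts multiply across bridges, so divisibility by $p$ is preserved. ∎

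*Proof of Theorem 5.* Part 1 follows from Theorem 3, because blocking primes are at most $3$ and $\tau(G)\le2^{3n/2}$.

For part 2, Lemma 3 gives $c>0$ such that each prime $p\le2^{cn}$ divides $\tau(G)=|J(G)|$ for some $G\in\mathcal G_n$. By Proposition 1, $p$ is a unit of the ring generated by the weights, so it divides some denominator. By Chebyshev's estimate, the product of the primes up to $2^{cn}$ has $\Omega(2^{cn})$ bits.

For part 3, we use a fixed-denominator variant of Michelot's threshold iteration [18]. Node $v$ computes
$$\theta=\tfrac13\sum_{u\sim v}x^1_u,\qquad \theta'=\theta+\tfrac12\sum_{u\sim v}(x^1_u-\theta)_+,\qquad \theta''=\theta'+\sum_{u\sim v}(x^1_u-\theta')_+ .$$
Let the neighboring values be $a_1\ge a_2\ge a_3$. Then $a_3\le\theta\le a_1$, so $\theta'=\frac12\big(a_1+\max(a_2,\theta)\big)\in[a_2,a_1]$. Hence $\theta''=a_1$. ∎
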